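# Yuan's lemma for many quadratic forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C_1,\dots,C_r$ be real symmetric $n\times n$ matrices with $\max_i x^TC_ix\ge 0$ for all $x\in\mathbb R^n$. Some convex combination of them is positive semi-definite if $r=2$ (Yuan), and has at most one negative eigenvalue if $r=3$ (Chen and Yuan). We study the case of many forms. For $r\ge n\ge 3$ it is proved that some convex combination has at least $c\,n(\log\log r/\log r)^2$ nonnegative eigenvalues, where $c>0$ is an absolute constant. If $r\ge n^{1+\varepsilon}$ with $\varepsilon>0$, this bound, rounded up to an integer, is best possible up to a factor depending only on $\varepsilon$. We also show that the least number of forms with nonnegative maximum whose convex combinations all have at most one nonnegative eigenvalue is $\exp(\Theta(\sqrt n\log n))$ as $n\to\infty$.

**Key words.** quadratic forms – convex combination – inertia – theorem of the alternative – Gaussian measure

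## 1. Introduction

Consider real symmetric $n\times n$ matrices $C_1,\dots,C_r$ which have no common direction of negativity:

$$\max_{1\le i\le r}x^TC_ix\ge 0,\qquad \forall x\in\mathbb R^n. \tag{1}$$

For two or three matrices, a single convex combination accounts for all or almost all of this property.

**Theorem 1** (Yuan [16]; Chen and Yuan [6]). *Assume (1). If $r=2$, some convex combination of the $C_i$ is positive semi-definite. If $r=3$, some convex combination has at most one negative eigenvalue.*

These results come from the study of optimality conditions for trust region subproblems [14], [16]. Condition (1) holds whenever $0$ solves

$$\min\ x^TC_1x\qquad\text{s.t.}\quad x^TC_ix\le 0,\quad i=2,\dots,r. \tag{2}$$

The underlying question is how much positive semi-definiteness one Lagrangian of (2) must then have. Let $\nu(r,n)$ be the largest integer such that every $r$-tuple satisfying (1) has a convex combination with at least $\nu(r,n)$ nonnegative eigenvalues. Clearly $\nu(r,n)\ge1$. Theorem 1 says that $\nu(2,n)=n$ and $\nu(3,n)\ge n-1$.

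Chen and Yuan [6] conjectured that $r-2$ negative eigenvalues suffice in general. A bound of this kind gives no information once $r>n$. The purpose of this paper is to find out what is true in that range. We prove that

$$\nu(r,n)\ \ge\ \frac{n}{14400}\left(\frac{\log\log r}{\log r}\right)^2\qquad (r\ge n\ge3). \tag{3}$$

We also construct examples which show that

$$\nu(r,n)\ \asymp\ \max\left\{1,\ n\left(\frac{\log\log r}{\log r}\right)^2\right\}\qquad (n\ge3,\ r\ge n^{1+\varepsilon}), \tag{4}$$

with implied constants depending only on $\varepsilon>0$. Thus, for polynomially many forms, some combination is positive semi-definite on a subspace whose dimension is within a polylogarithmic factor of $n$. The guarantee falls to a single eigenvalue only when $\log r$ is of order $\sqrt n\log n$. For $n\le r\le n^{1+o(1)}$ a polylogarithmic gap remains between our bounds.

The order in (4) is not the one suggested by the obvious examples. For unit vectors $w_i$, every convex combination of the forms $(w_i^Tx)^2-\|x\|^2/j$ has at most $j$ nonnegative eigenvalues. Each of these forms is nonnegative on at most a fraction $2e^{-n/(2j)}$ of the sphere. This points to the answer $n/\log r$, which is too large.

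Yuan's lemma has been extended under additional hypotheses on the matrices; see Haeser [10], Song and Xia [15], and Ai, Liang and Yuan [3]. Combinations with one negative eigenvalue are used by Blekherman, Dey and Sun [4] to describe convex hulls. Agrachev and Lerario [2] relate the inertia of the combinations to the homology of the solution set of a quadratic system. For many forms, the closest results are the Gaussian rounding bounds of Nemirovski, Roos and Terlaky [13] and of He, Luo, Nie and Zhang [12]. They bound the value of a semi-definite relaxation within a factor $O(\log r)$, and require all constraint matrices, or all but one, to be positive semi-definite. Our matrices are arbitrary. We know of no earlier nontrivial lower bound on $\nu(r,n)$ stated for $r$ much larger than $n$.

Our examples borrow a pattern from the triangulations of real projective space by Adiprasito, Avvakumov and Karasev [1], which have $\exp(O(\sqrt n\log n))$ vertices. The coordinates are divided into $\sqrt n$ blocks. One block is described in full, and each of the others by at most one coordinate. The additional task here is to control the inertia of every convex combination. A superpolynomial lower bound for triangulations was recently obtained by topological methods [8] (see also [9]). Our lower bound does not use it, and applies only to quadratic forms.

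We first prove that, for a convex set of matrices with few positive eigenvalues, there is one Gaussian distribution under which each of the forms is rarely positive. This gives (3). Then we present the examples, and finally we deduce (4). No attempt is made to optimize the constants.

Throughout the paper, $\mathrm{co}(C_1,\dots,C_r)$ is the convex hull, $\lambda_1(C)\ge\dots\ge\lambda_n(C)$ are the eigenvalues of $C$, and $\mathrm{ind}_\pm(C)$ are the numbers of positive and negative eigenvalues. We write $A\succeq B$ if $A-B$ is positive semi-definite. Recall that $A\succeq B$ implies $\mathrm{ind}_+(A)\ge \mathrm{ind}_+(B)$, and that $\mathrm{ind}_+(X^TCX)\le \mathrm{ind}_+(C)$ for every $X$. A matrix has at most $j$ nonnegative eigenvalues if and only if it is negative definite on a subspace of codimension at most $j$. For a continuous function $f$, the matrix $f(C)$ is defined by the spectral decomposition and depends continuously on $C$. Logarithms are natural, and

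$$\mathcal D=\{\Sigma\in\mathbb R^{n\times n}\mid \Sigma=\Sigma^T\succeq0,\ \operatorname{tr}\Sigma=1\}.$$

## 2. Results and their proofs

Condition (1) and the inertia are both invariant under a change of basis, so the problem comes with no preferred scaling. Our first lemma supplies one. It plays the role of isotropic position, as in Forster [7], and its proof is the usual fixed point argument for variational inequalities.

**Lemma 1.** *Let $\Phi$ be a continuous map from $\mathcal D$ to the nonzero positive semi-definite matrices, such that the range of $\Phi(\Sigma)$ is always contained in the range of $\Sigma$. Then $\Phi(\Sigma)$ is a multiple of the identity for some $\Sigma\in\mathcal D$.*

*Proof.* Let $\pi$ be the nearest point projection onto $\mathcal D$ in the Frobenius norm. By Brouwer's theorem there is a $\Sigma\in\mathcal D$ with $\Sigma=\pi(\Sigma-\Phi(\Sigma))$. Write $\Phi=\Phi(\Sigma)$. The characterization of the projection gives

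$$\operatorname{tr}(\Phi\Sigma')\ge\operatorname{tr}(\Phi\Sigma),\qquad\forall\,\Sigma'\in\mathcal D.$$

Hence $\operatorname{tr}(\Phi\Sigma)=\mu$, the least eigenvalue of $\Phi$. The matrices $\Phi-\mu I$ and $\Sigma$ are positive semi-definite and their product has trace zero, so $(\Phi-\mu I)\Sigma=0$. The assumption on the ranges now gives $(\Phi-\mu I)\Phi=0$. Since $\Phi\neq0$, we have $\mu\ne0$. Therefore $\Phi$ is positive definite, and $\Phi=\mu I$. $\square$

In the next two lemmas $L\ge2$ is a real parameter. Put

$$\eta=\sqrt{en}\,\Big(1+\frac L4\Big)^{-L/2}, \tag{5}$$

$$\varphi(s)=\min\{1,\max\{0,2s-1\}\},\qquad \kappa(s)=\frac{\max\{-s,0\}}{L+\max\{-s,0\}}. \tag{6}$$

Both functions are continuous and nonnegative, and they vanish at $0$. Roughly speaking, $\operatorname{tr}\varphi(B)$ counts the eigenvalues of $B$ above $1$, and $\operatorname{tr}\kappa(B)$ counts those below $-L$.

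**Lemma 2.** *Let $A$ be a symmetric $n\times n$ matrix and let $g$ be a standard Gaussian vector in $\mathbb R^n$. If $\mathbb P(g^TAg>0)>\eta$, then there exist $\alpha>0$ and an integer $\rho\in\{1,\dots,n\}$ such that $B=\alpha A$ satisfies*

$$\lambda_\rho(B)>1,\qquad \operatorname{tr}\varphi(B)<4\rho,\qquad \operatorname{tr}\kappa(B)<L\rho. \tag{7}$$

*Proof.* The matrix $A$ has a positive eigenvalue. Let $\rho$ be an index $k$ which maximizes $k\lambda_k(A)$, and choose $\alpha$ so that $\lambda_\rho(B)=2$. Writing $\lambda_k=\lambda_k(B)$, we have

$$\lambda_k\le 2\rho/k,\qquad k=1,\dots,n. \tag{8}$$

Thus $\lambda_k>1/2$ only if $k<4\rho$, and the first two inequalities in (7) hold.

By (8), all eigenvalues of $B/(4\rho)$ are at most $1/2$. Markov's inequality gives

$$\eta<\mathbb E\exp\Big(\frac{g^TBg}{8\rho}\Big)=\prod_{k=1}^n\Big(1-\frac{\lambda_k}{4\rho}\Big)^{-1/2}. \tag{9}$$

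Since $-\log(1-s)\le2s$ for $0\le s\le1/2$, it also follows from (8) that

$$-\sum_{\lambda_k>0}\log\Big(1-\frac{\lambda_k}{4\rho}\Big)\le\sum_{k=1}^n\frac1k\le\log(en).$$

Combining this with (5) and (9), we obtain

$$\sum_{\lambda_k<0}\log\Big(1+\frac{|\lambda_k|}{4\rho}\Big)<L\log\Big(1+\frac L4\Big). \tag{10}$$

For $u\ge0$, the concavity of the logarithm and Bernoulli's inequality show that

$$\frac{u}{L+u}\le\min\Big\{1,\frac uL\Big\}\le\frac{\log(1+u/4)}{\log(1+L/4)}\le\frac{\rho\log(1+u/(4\rho))}{\log(1+L/4)}.$$

Summing over $u=|\lambda_k|$ with $\lambda_k<0$ and using (10) proves the last inequality in (7). $\square$

The following lemma says that positive eigenvalues accumulate in a sum when the terms overlap little. It needs no bound on the size of the negative eigenvalues.

**Lemma 3.** *Let $B_1,\dots,B_N$ be symmetric $n\times n$ matrices and put $K_a=\kappa(B_a)$. Let $P_a$ be the orthogonal projection onto the span of $\rho_a$ orthonormal eigenvectors of $B_a$ whose eigenvalues are at least $1$. Then*

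$$\mathrm{ind}_+\Big(\sum_aB_a\Big)\ \ge\ \sum_a\rho_a-\sum_{a\ne b}\operatorname{tr}\big(4P_aP_b+8L\,P_aK_b+K_aK_b\big), \tag{11}$$

*where the last sum is over ordered pairs.*

*Proof.* Let $V_a$ be the $\rho_a\times n$ matrix whose rows are the chosen eigenvectors. Then

$$V_a^TV_a=P_a,\qquad V_aV_a^T=I,\qquad V_aK_a^{1/2}=0. \tag{12}$$

By (6), $I-K_a$ is positive definite, and the negative part of $B_a$ is $LK_a(I-K_a)^{-1}$. Stack the $V_a$ vertically to form $V$, stack the $K_a^{1/2}$ to form the $Nn\times n$ matrix $S$, and put

$$K=\mathrm{diag}(K_1,\dots,K_N),\qquad T=\begin{pmatrix}V\\ S\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-L(I-K)^{-1}\end{pmatrix}.$$

Then

$$\sum_aB_a\ \succeq\ \sum_a\big(P_a-LK_a(I-K_a)^{-1}\big)=T^TJT.$$

The inertia of a symmetric block matrix is the inertia of an invertible diagonal block plus that of its Schur complement [11]. Apply this to both diagonal blocks of

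$$\begin{pmatrix}\frac12I&T^T\\ T&J^{-1}\end{pmatrix}.$$

Since $\mathrm{ind}_-(J^{-1})=Nn$, we find

$$\mathrm{ind}_-(J^{-1}-2TT^T)=Nn+\mathrm{ind}_-\big(\tfrac12I-T^TJT\big).$$

Consequently

$$\mathrm{ind}_+\Big(\sum_aB_a\Big)\ge \mathrm{ind}_+(2TT^T-J^{-1})-Nn. \tag{13}$$

Multiplying $2TT^T-J^{-1}$ on both sides by $\mathrm{diag}(I,\sqrt L\,I)$ gives

$$\begin{pmatrix}2VV^T-I&2\sqrt L\,VS^T\\ 2\sqrt L\,SV^T&2L\,SS^T+I-K\end{pmatrix}.$$

As $2L\ge1$, this matrix is $\succeq I+E$, where

$$E=\begin{pmatrix}2(VV^T-I)&2\sqrt L\,VS^T\\ 2\sqrt L\,SV^T&SS^T-K\end{pmatrix}.$$

The order of $E$ is $\sum_a\rho_a+Nn$, and at most $\|E\|_F^2$ of its eigenvalues are $\le-1$. Hence the right-hand side of (13) is at least $\sum_a\rho_a-\|E\|_F^2$.

Each of the four parts of $E$ consists of blocks indexed by pairs $(a,b)$. By (12) and the definition of $K$, the blocks with $a=b$ vanish. Moreover,

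$$\|V_aV_b^T\|_F^2=\operatorname{tr}P_aP_b,\quad \|V_aK_b^{1/2}\|_F^2=\operatorname{tr}P_aK_b,\quad \|K_a^{1/2}K_b^{1/2}\|_F^2=\operatorname{tr}K_aK_b.$$

Therefore $\|E\|_F^2$ equals the last sum in (11). $\square$

We can now prove the theorem on which the lower bound rests. The set of matrices in it need not be finitely generated. The random selection at the end of the proof is in the spirit of Bourgain and Tzafriri [5].

**Theorem 2.** *Let $j\ge1$, and let $\mathcal C$ be a convex set of symmetric $n\times n$ matrices, each of which has at most $j$ positive eigenvalues. Put $m=\sqrt{n/j}$. Then there exists a possibly singular $\Sigma\in\mathcal D$ such that a centered Gaussian vector $\xi$ with covariance $\Sigma$ satisfies*

$$\mathbb P(\xi^TC\xi>0)\le\sqrt{en}\,\Big(1+\frac m{60}\Big)^{-m/30},\qquad\forall\,C\in\mathcal C. \tag{14}$$

*Proof.* Take $L=m/15$, so that the right-hand side of (14) is the number $\eta$ in (5). If $L<2$, then $\eta>\frac23\sqrt e>1$ and there is nothing to prove. So let $L\ge2$, and suppose that (14) fails for every $\Sigma\in\mathcal D$.

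For each $\Sigma_0\in\mathcal D$ there is then a $C\in\mathcal C$ such that Lemma 2 applies to $\Sigma_0^{1/2}C\Sigma_0^{1/2}$. Let $\alpha$ and $\rho$ be the numbers it provides. The inequalities (7) are strict, so they hold for $\alpha\Sigma^{1/2}C\Sigma^{1/2}$ for all $\Sigma$ in a neighborhood of $\Sigma_0$ in $\mathcal D$.

By compactness we obtain a finite open cover $\{U_a\}$ of $\mathcal D$, together with $A_a\in\mathcal C$, $\alpha_a>0$ and integers $\rho_a$, such that

$$B_a(\Sigma)=\alpha_a\Sigma^{1/2}A_a\Sigma^{1/2}$$

satisfies (7) with $\rho=\rho_a$ whenever $\Sigma\in U_a$. Let $\{\psi_a\}$ be a continuous partition of unity subordinate to this cover, and define

$$\Phi(\Sigma)=\sum_a\frac{\psi_a(\Sigma)}{\rho_a}\Big[\varphi\big(B_a(\Sigma)\big)+\frac1L\,\kappa\big(B_a(\Sigma)\big)\Big]. \tag{15}$$

This map is continuous and its values are positive semi-definite. By (7), $1\le\operatorname{tr}\Phi(\Sigma)\le5$. Since $\varphi(0)=\kappa(0)=0$, the range of $\Phi(\Sigma)$ lies in the range of $\Sigma$. Lemma 1 therefore gives a $\Sigma\in\mathcal D$ with

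$$\Phi(\Sigma)\preceq\frac5n\,I. \tag{16}$$

Fix this $\Sigma$, omit it from the notation, and discard the indices with $\psi_a=0$. Let $P_a$ be the projection onto the span of orthonormal eigenvectors for the $\rho_a$ largest eigenvalues of $B_a$, and let $K_a=\kappa(B_a)$. By (7), $P_a\preceq\varphi(B_a)$. Put

$$s=\frac n{100L^2}=\frac94\,j,\qquad p_a=\frac{s\,\psi_a}{\rho_a},\qquad \bar P=\sum_ap_aP_a,\qquad \bar K=\sum_ap_aK_a.$$

From (7), (15) and (16) we have

$$\bar P\preceq\frac{5s}nI,\qquad \operatorname{tr}\bar P=s,\qquad \bar K\preceq\frac{5sL}nI,\qquad \operatorname{tr}\bar K\le sL. \tag{17}$$

In particular $p_a\le5s/n\le1$, because $p_aP_a\preceq\bar P$.

Select each index $a$ independently with probability $p_a$, and apply Lemma 3 to the selected matrices. The expectation of the first sum in (11) is $s$. The trace of a product of two positive semi-definite matrices is nonnegative. Hence, by independence and (17), the expectation of the second sum is at most

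$$4\operatorname{tr}\bar P^2+8L\operatorname{tr}\bar P\bar K+\operatorname{tr}\bar K^2\le\frac{5s^2}n(4+9L^2)\le\frac{50s^2L^2}n=\frac s2.$$

So there is a set $\mathcal I$ of indices, necessarily nonempty, for which

$$\mathrm{ind}_+\Big(\sum_{a\in\mathcal I}\alpha_aA_a\Big)\ge \mathrm{ind}_+\Big(\sum_{a\in\mathcal I}B_a\Big)\ge\frac s2>j.$$

A positive multiple of $\sum_{a\in\mathcal I}\alpha_aA_a$ belongs to $\mathcal C$, which contradicts the assumption. $\square$

We turn to the examples. The basic case is that of one nonnegative eigenvalue.

**Lemma 4.** *For every integer $k\ge2$ there is a family of at most $(4k)^{8k}$ quadratic forms $q_\omega$ on $\mathbb R^{k^2}$ with the following properties.*

(a) *$\max_\omega q_\omega(x)\ge\|x\|^2/(4k)$ for all $x$.*

(b) *Every convex combination of the $q_\omega$ is negative definite on some hyperplane.*

*Proof.* Put $\delta=1/(4k)\le1/8$. Write $x=(x_1,\dots,x_k)$ with blocks $x_b\in\mathbb R^k$, and let $x_{b,i}$ be the $i$-th entry of $x_b$. Let $\mathcal N$ be a set of unit vectors which is a $\delta^3$-net of the unit sphere of $\mathbb R^k$. By the standard volume estimate we may assume $|\mathcal N|\le(3\delta^{-3})^k$.

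A *label* $\omega$ consists of the following data:

- a block index $b$, called the *pivot*, and a vector $u\in\mathcal N$;
- for every $c\ne b$, a declaration that $c$ is either *small* or *marked*;
- for every marked $c$, an index $i_c\in\{1,\dots,k\}$ and an integer multiple $w_c$ of $\delta^3$ with $\delta^2\le|w_c|\le1$.

The number of labels is at most

$$k\,(3\delta^{-3})^k(1+2k\delta^{-3})^{k-1}\le k\,\delta^{-4k}\delta^{-4(k-1)}\le(4k)^{8k}.$$

For a label $\omega$, write $t=u^Tx_b$ and define

$$h_\omega(x)=t^2-\delta^{-5}\|x_b-tu\|^2-2\delta^{-4}\sum_{c\text{ marked}}(x_{c,i_c}-w_ct)^2, \tag{18}$$

$$q_\omega(x)=h_\omega(x)-\delta^{-1}\sum_{c\text{ small}}\|x_c\|^2-\delta\|x\|^2. \tag{19}$$

To prove (a), scale $x\neq0$ so that its largest block $x_b$ has norm $1$. Then $\|x\|^2\le k$. Take $b$ as the pivot, and choose $u\in\mathcal N$ with $\|x_b-u\|\le\delta^3$. This gives

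$$|t-1|\le\delta^3,\qquad\|x_b-tu\|\le\delta^3.$$

Declare $c\ne b$ small if all entries of $x_c$ have modulus at most $2\delta^2$. In this case $\|x_c\|^2\le4k\delta^4=\delta^3$. Otherwise mark $c$, choose $i_c$ with $|x_{c,i_c}|>2\delta^2$, and obtain $w_c$ by rounding $x_{c,i_c}$ towards zero to a multiple of $\delta^3$. Then $\delta^2\le|w_c|\le1$ and $|x_{c,i_c}-w_ct|\le2\delta^3$. For this label, using $k\delta=1/4$,

$$q_\omega(x)\ge(1-2\delta^3)-\delta-8k\delta^2-k\delta^2-k\delta\ge\frac34-4\delta\ge\frac14\ge\frac{\|x\|^2}{4k}.$$

To prove (b), let $q=\sum_\omega\tau_\omega q_\omega$ be a convex combination. Let $\Lambda_b$ be the total weight of the labels with pivot $b$, and let $\sigma_b$ be the total weight of the labels which declare $b$ small. Then

$$q(x)=\sum_\omega\tau_\omega h_\omega(x)-\delta^{-1}\sum_{b=1}^k\sigma_b\|x_b\|^2-\delta\|x\|^2. \tag{20}$$

Call $b$ *free* if $\sigma_b<\delta$. A label with pivot $b$ satisfies $h_\omega(x)\le\|x_b\|^2$. Hence, if $b$ is not free, the labels with pivot $b$ contribute at most $\|x_b\|^2\le\delta^{-1}\sigma_b\|x_b\|^2$ to the first sum in (20). It follows that

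$$q(x)\le\sum_{\omega\text{ with free pivot}}\tau_\omega h_\omega(x)-\delta\|x\|^2. \tag{21}$$

If the labels in this sum have total weight zero, then $q$ is negative definite. Otherwise let $d$ be a free index for which $\Lambda_d$ is largest, so that $\Lambda_d>0$. The matrix

$$U=\frac1{\Lambda_d}\sum_{\omega\text{ with pivot }d}\tau_\omega u_\omega u_\omega^T$$

is positive semi-definite with trace $1$. Its second eigenvalue is therefore at most $1/2$. Let $v$ be an eigenvector for its largest eigenvalue, and let $x$ lie in the hyperplane $v^Tx_d=0$. Then $x_d^TUx_d\le\|x_d\|^2/2$. We divide the labels in (21) into three cases.

*Case 1. The pivot is $d$.* Since $\|x_d-tu\|^2=\|x_d\|^2-t^2$, these labels contribute at most

$$\Lambda_d\big[(1+\delta^{-5})\,x_d^TUx_d-\delta^{-5}\|x_d\|^2\big]\le-\frac{\delta^{-5}-1}2\,\Lambda_d\|x_d\|^2. \tag{22}$$

*Case 2. The index $d$ is marked.* Here

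$$\delta^4t^2\le w_d^2t^2\le2(x_{d,i_d}-w_dt)^2+2\|x_d\|^2,$$

so (18) gives $h_\omega(x)\le2\delta^{-4}\|x_d\|^2$. The pivots of these labels are free and different from $d$, so their total weight is at most $(k-1)\Lambda_d$. They contribute at most

$$2(k-1)\delta^{-4}\Lambda_d\|x_d\|^2. \tag{23}$$

*Case 3. The index $d$ is small.* These labels have total weight at most $\sigma_d$, and they contribute at most $\sigma_d\|x\|^2$.

Because $(\delta^{-5}-1)/2=2k\delta^{-4}-\frac12\ge2(k-1)\delta^{-4}$, the bounds (22) and (23) have a nonpositive sum. Thus (21) gives $q(x)\le(\sigma_d-\delta)\|x\|^2$ on the hyperplane. As $d$ is free, $\sigma_d<\delta$, and (b) follows. $\square$

*Remark 1.* The two arguments reach their limits for the same reason. In Theorem 2, the overlaps $\operatorname{tr}K_aK_b$ of strongly negative directions allow only about $n/L^2$ positive eigenvalues to be collected. In Lemma 4, a marked coordinate of one label lies in the pivot block of another. Case 2 uses this overlap to remove a second positive direction.

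For $1\le j<n$, let $R(n,j)$ be the least $r$ for which there exist symmetric $n\times n$ matrices $C_1,\dots,C_r$ satisfying (1) such that every matrix in $\mathrm{co}(C_1,\dots,C_r)$ has at most $j$ nonnegative eigenvalues. Since matrices may be repeated,

$$\nu(r,n)\le j\iff r\ge R(n,j). \tag{24}$$

**Theorem 3.** *Let $1\le j<n$ and $m=\sqrt{n/j}$. For every integer $k\ge m$,*

$$\frac1{\sqrt{en}}\Big(1+\frac m{60}\Big)^{m/30}\ \le\ R(n,j)\ \le\ j\,(4k)^{8k}. \tag{25}$$

*In particular, $R(n,1)=\exp(\Theta(\sqrt n\log n))$ as $n\to\infty$.*

*Proof.* Let $C_1,\dots,C_r$ be as in the definition of $R(n,j)$. The continuous function $\lambda_{j+1}$ is negative on the compact set $\mathrm{co}(C_1,\dots,C_r)$. So for small $\gamma>0$, Theorem 2 applies to the convex hull of the matrices $C_i+\gamma I$. The resulting vector $\xi$ is almost surely nonzero, because $\operatorname{tr}\Sigma=1$. By (1), almost surely $\xi^T(C_i+\gamma I)\xi>0$ for some $i$. Summing (14) over $i$ proves the lower bound.

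For the upper bound, note that $k\ge2$ and $n\le jk^2$. Write $x\in\mathbb R^{jk^2}$ as $(y_1,\dots,y_j)$ with $y_l\in\mathbb R^{k^2}$, and consider the forms

$$q_\omega(y_l)-\frac{\|x\|^2}{4kj},$$

where $1\le l\le j$ and $q_\omega$ ranges over the family in Lemma 4. There are at most $j(4k)^{8k}$ of them. Their maximum is nonnegative by (a), since $\|y_l\|^2\ge\|x\|^2/j$ for some $l$. By (b), each convex combination is negative definite on a product of $j$ hyperplanes, which has codimension $j$.

Now restrict these forms to an $n$-dimensional subspace. Condition (1) is preserved, and each convex combination remains negative definite on a subspace of codimension at most $j$. This proves the upper bound. The last assertion follows by taking $j=1$ and $k=\lceil\sqrt n\rceil$. $\square$

*Remark 2.* Chen and Yuan [6] also consider condition (1) for the direct sums $C_i\oplus C_i$. Suppose that the $p$-fold direct sums $C_i\oplus\dots\oplus C_i$ satisfy (1), while every matrix in $\mathrm{co}(C_1,\dots,C_r)$ has at most $j$ nonnegative eigenvalues. Then $r$ is at least the $p$-th power of the left-hand side of (25). Indeed, for independent standard Gaussian vectors $g_1,\dots,g_p$, the assumption $\mathbb P(\sum_lg_l^TAg_l>0)>\eta^p$ also implies (9). The proofs of Theorem 2 and of the lower bound in Theorem 3 then apply with $p$ independent copies of $\xi$.

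Our main theorem is obtained by solving (25) for $j$.

**Theorem 4.** *Let $r\ge n\ge3$. If the symmetric $n\times n$ matrices $C_1,\dots,C_r$ satisfy (1), then there exist $t_i\ge0$ with $\sum_it_i=1$ such that $\sum_it_iC_i$ has at least*

$$\frac n{14400}\left(\frac{\log\log r}{\log r}\right)^2 \tag{26}$$

*nonnegative eigenvalues. Conversely, if $r\ge16n$, then*

$$\nu(r,n)\le1+256\,n\left(\frac{\log\log(r/n)}{\log(r/n)}\right)^2. \tag{27}$$

*Consequently (4) holds for $r\ge n^{1+\varepsilon}$, with constants depending only on $\varepsilon>0$.*

*Proof.* Put $j=\nu(r,n)$ and $\ell=\log r>1$. If $j=n$, the bound (26) is obvious. Otherwise $r\ge R(n,j)$ by (24). With $y=\sqrt{n/j}/60$, Theorem 3 gives

$$2y\log(1+y)\le\log r+\tfrac12\log(en)\le2\ell.$$

If $y>2\ell/\log\ell$, then also $y>\sqrt\ell$, so that $y\log(1+y)>\ell$. This is impossible. Hence $\sqrt{n/j}\le120\,\ell/\log\ell$, which proves (26).

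For (27), put $\ell=\log(r/n)>e$ and $y=\ell/(8\log\ell)$. The right-hand side of (27) equals $1+4n/y^2$, so we may assume $y\ge2$. Let $k=\lfloor y\rfloor$ and $j=\lceil n/k^2\rceil$. Then $k\ge\max\{2,y/2\}$ and $j<n$. Also $4k\le\ell$, so $8k\log(4k)\le\ell$. Theorem 3 gives

$$R(n,j)\le j\,e^{\ell}\le r.$$

Therefore $\nu(r,n)\le j\le1+4n/y^2$.

Finally let $r\ge n^{1+\varepsilon}$. The lower bound in (4) follows from (26) and $\nu(r,n)\ge1$. If $r\ge16n$, the upper bound follows from (27), because

$$\log(r/n)\ge\frac\varepsilon{1+\varepsilon}\log r,\qquad 0<\log\log(r/n)\le\log\log r.$$

If $r<16n$, then $\nu(r,n)\le n<16^{1/\varepsilon}$. $\square$

It is natural to conjecture that (27) gives the correct order of $\nu(r,n)$ for all $r\ge16n$, with absolute constants. Theorem 4 proves this for $r\ge n^2$, and more generally for $r\ge n^{1+\varepsilon}$ with constants depending on $\varepsilon$. When $r=n^{1+o(1)}$, both the union bound in Theorem 3 and the factor $\sqrt{en}$ in Theorem 2 lose too much, and we have not settled that case.

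## References

1. Adiprasito, K., Avvakumov, S., Karasev, R. (2022): A subexponential size triangulation of $\mathbb RP^n$. Combinatorica **42**, 1–8. arXiv:2009.02703
2. Agrachev, A., Lerario, A. (2012): Systems of quadratic inequalities. Proc. Lond. Math. Soc. **105**, 622–660
3. Ai, W., Liang, W., Yuan, J. (2023): On the tightness of an SDP relaxation for homogeneous QCQP with three real or four complex homogeneous constraints. arXiv:2304.04174
4. Blekherman, G., Dey, S.S., Sun, S. (2022): Aggregations of quadratic inequalities and hidden hyperplane convexity. arXiv:2210.01722
5. Bourgain, J., Tzafriri, L. (1987): Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. Israel J. Math. **57**, 137–224
6. Chen, X., Yuan, Y. (1999): A note on quadratic forms. Math. Program. **86**, 187–197
7. Forster, J. (2002): A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. **65**, 612–625
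8. Frick, F., Hosseini, K., Myzelev, E., Narnapatti, A., Vasileuski, A. (2026): Superpolynomial lower bounds for vertex numbers of real projective space triangulations via a topological Kruskal–Katona theorem. Preprint
9. Guyer, D., Steinerberger, S., Yang, Y. (2026): An efficient triangulation of $\mathbb RP^5$. arXiv:2603.07808
10. Haeser, G. (2017): An extension of Yuan's lemma and its applications in optimization. J. Optim. Theory Appl. **174**, 641–649
11. Haynsworth, E.V. (1968): Determination of the inertia of a partitioned Hermitian matrix. Linear Algebra Appl. **1**, 73–81
12. He, S., Luo, Z.-Q., Nie, J., Zhang, S. (2008): Semidefinite relaxation bounds for indefinite homogeneous quadratic optimization. SIAM J. Optim. **19**, 503–523
13. Nemirovski, A., Roos, C., Terlaky, T. (1999): On maximization of quadratic form over intersection of ellipsoids with common center. Math. Program. **86**, 463–473
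14. Peng, J., Yuan, Y. (1997): Optimality conditions for the minimization of a quadratic with two quadratic constraints. SIAM J. Optim. **7**, 579–594
15. Song, M., Xia, Y. (2021): Polyak's convexity theorem, Yuan's lemma and S-lemma: extensions and applications. arXiv:2108.08517
16. Yuan, Y. (1990): On a subproblem of trust region algorithms for constrained optimization. Math. Program. **47**, 53–63
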